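# Optimality Properties of Speed Optimization for a Fleet Operating with Time Window and Connection Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

For one vessel with port time windows, a single schedule, the *good solution* of Zhang, Teo and Wang, minimizes bunker cost for every convex fuel function. We extend this theorem to fleets on fixed routes whose port calls are linked by connections. A feasible schedule is called $\rho$-optimal if, for every convex fuel function vanishing at zero speed, its cost evaluated at its speeds divided by $\rho$ is at most the optimal cost. Consider $k$ vessels with a common fuel function and speed limit, precedence connections without time lags, and no port times. We prove that every feasible instance has an $H_k$-optimal schedule, where $H_k=1+\frac12+\dots+\frac1k$, and that this constant is best possible for every $k$. With fixed port times of at most $\beta$ times the minimum sailing time of each leg, the guarantee is $H_k+\beta(H_k-1)$, which for $k=1$ is the original theorem. We also allow leg-dependent fuel multipliers. For arbitrary time lags and at most $m$ legs with a common fuel function, the worst-case factor is $\ln m\pm O(\ln\ln m)$. For rational data, the best factor of an instance can be computed in polynomial time.

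**Keywords:** Bunker fuel; speed optimization; fleet scheduling; optimality properties; majorization.

## Introduction

A vessel's bunker consumption rises steeply with speed, so its fuel bill depends largely on how the timetable divides the available time among the legs. The consumption curve itself is seldom known accurately when the timetable is drawn up. For a single vessel this uncertainty does no harm. Zhang et al. (2015) define a good solution without reference to the fuel function, and prove that it is unique and, when the problem is feasible, optimal for every convex fuel function. Vessels that exchange cargo, however, cannot be scheduled one at a time. Zhang et al. close by asking how their results extend to fleets, and to requirements on service frequency and transit time. This paper answers that question for fixed routes.

We begin with the work on a single voyage. Norstad et al. (2011) give a recursive smoothing algorithm, which Hvattum et al. (2013) prove exact. He et al. (2017) and Vidal et al. (2019) allow a different convex cost on each leg, and their solutions depend on those costs. The existence of one optimum for all convex costs goes back to the least majorized flows of Veinott (1971), and is closely related to the lexicographically optimal base of Fujishige (1980). Schoot Uiterkamp et al. (2022) establish it under general submodular constraints and apply it to vessel speeds. Schoot Uiterkamp (2025) shows that this is as far as the exact property extends. A compact convex set has a common minimizer of all nonincreasing convex costs, under every scaling and shift of the coordinates, only if it lies in a submodular polyhedron and contains its base polyhedron.

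Fleet constraints fall outside this class. Speed optimization in liner networks (Wang and Meng 2012; Reinhardt et al. 2020) and its counterpart for task graphs (Aupy et al. 2013) have been studied for a given cost function. The work closest to ours is that of Goel and Meyerson (2006), who use approximate majorization to find one point of a convex set that is nearly optimal for a whole class of objectives; see also Cho and Goel (2006). Their logarithmic guarantees involve ratios of the numerical data, which can be arbitrarily large for a fleet of fixed size.

We adopt their notion of approximation. In our setting it becomes a factor $\rho$ on speed, as in the speed augmentation of Kalyanasundaram and Pruhs (2000). The schedule meets every window, connection and speed limit exactly, and the factor enters only the comparison of costs. The table summarizes our results. Here $k$ is at most the number of vessels, and $\beta$ bounds the ratio of port time to minimum sailing time. Fuel multipliers are at least 1, and $W$ is the largest total multiplier of legs in progress at once.

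| Setting | Factor guaranteed | Lower bound, with no port times |
|---|---|---|
| Zero lags, common fuel function | $H_k+\beta(H_k-1)$ | $H_k$ |
| Zero lags, leg-dependent multipliers | $1+(1+\beta)\ln W$ | $1+\ln W$ |
| Arbitrary lags and port times, common fuel function, at most $m$ legs | $\ln m+\ln\ln m+O(1)$ | $\ln m-\ln\ln m-O(1)$ |

The first two rows are exact when $\beta=0$, and they then hold regardless of the distances, the windows and the number of ports. The first row with $k=1$ is the theorem of Zhang et al. (2015). To our knowledge, no guarantee depending only on the fleet size was previously known.

The next section sets out the model. We then define good solutions for a fleet and prove that they exist and are $\rho$-optimal. After that we give the examples behind the lower bounds and show how to compute the best factor of an instance. We end with some open questions.

## Problem Description

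We use the following notation.

| Symbol | Meaning |
|---|---|
| $t_i$, $[t_i^l,t_i^u]$ | Time of event $i$, and its bounded time window |
| $E$ | Set of legs; leg $e=(i,j)$ begins at event $i$ and ends at event $j$ |
| $D_e>0$ | Distance of leg $e$ |
| $\delta_e\ge0$ | Fixed port time included in leg $e$ |
| $w_e\ge1$ | Fuel multiplier, or weight, of leg $e$ |
| $L_e=t_j-t_i$ | Duration of leg $e$ |
| $T_e=L_e-\delta_e$ | Sailing time of leg $e$ |
| $v_{max}$ | Maximum speed, finite and positive |
| $\beta$ | $\max_e \delta_ev_{max}/D_e$ |
| $M$ | $\sum_{e\in E}w_e$ |

For a vector $a$ indexed by the legs and $X\subseteq E$, we write
$$a(X)=\sum_{e\in X}w_ea_e,\qquad |X|_w=\sum_{e\in X}w_e .$$
Primes and superscripts on a schedule $t$ carry over to $T$ and $L$. We write $x_+=\max\{x,0\}$.

**Problem:** We are given finitely many events, a nonempty finite set of legs, and a set of *connections*. A connection $(i,j)$ with *lag* $\lambda_{ij}\in\mathbb R$ requires $t_j-t_i\ge\lambda_{ij}$. Each leg belongs to a vessel, and consecutive legs of a vessel either share an event or are joined by a connection with nonnegative lag. Different vessels may share events. A schedule $t$ is *feasible* if it satisfies the windows, the connections, and $T_e\ge D_e/v_{max}$ for all $e$. Its bunker cost is
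$$C_f(T)=\sum_{e\in E}w_eT_e\,f(D_e/T_e),$$
where the *fuel function* $f$ is convex and continuous on $[0,v_{max}]$ with $f(0)=0$.

The formula assumes a constant speed on each leg, which loses nothing by Jensen's inequality. We denote the set of feasible schedules by $\mathcal S$ and assume throughout that it is nonempty.

A connection with zero lag expresses, for example, that one vessel starts loading only after another has finished unloading. Nonzero lags express buffers, fixed intervals between calls and, when negative, limits on transit time. The problem of Zhang et al. (2015) has one vessel with a fixed starting time, unit weights and no connections. Its events are the arrivals.

The set of legs in progress at time $\tau$ is
$$B_\tau(t)=\{(i,j)\in E:\ t_i\le\tau<t_j\}.$$
Let $k$ and $W$ be the largest values of $|B_\tau(t)|$ and $|B_\tau(t)|_w$ over all $\tau$ and all $t\in\mathcal S$. Thus $k$ is at most the number of vessels, and $W=k$ for unit weights.

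For $\rho\ge1$, we call $t\in\mathcal S$ **$\rho$-optimal** if
$$C_f(\rho T)\le C_f(T')\quad\text{for every fuel function } f\text{ and every } t'\in\mathcal S .$$
The left side is the cost of covering the same distances with every speed divided by $\rho$. A 1-optimal schedule is optimal for every $f$. For $f(v)=v^\alpha$ with $\alpha\ge1$, a $\rho$-optimal schedule costs at most $\rho^{\alpha-1}$ times the optimum.

For $\theta\ge0$, the fuel function $(\theta v-1)_+$ has cost
$$K_\theta(T)=\sum_ew_e(\theta D_e-T_e)_+=\max_{X\subseteq E}\,[\theta D(X)-T(X)].\tag{1}$$
By a standard argument from majorization theory (Marshall et al. 2011), only these functions need to be checked.

**Proposition 1:** *A feasible schedule $t$ is $\rho$-optimal if and only if $K_\theta(\rho T)\le K_\theta(T')$ for all $\theta\ge0$ and all $t'\in\mathcal S$.*

*Proof.* See the Appendix. $\square$

## Properties of Good Solution

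For $X\subseteq E$, let
$$c(X)=\max_{t\in\mathcal S}T(X)$$
be the largest weighted sailing time that a feasible schedule can give to $X$. The *fast sets* of a schedule are the sets $\{e:T_e<\theta D_e\}$ with $\theta>1/v_{max}$. They form a chain. For a feasible schedule, each consists of the legs sailed above some speed.

**Good Solution:** *For $\rho\ge1$, a feasible schedule is a $\rho$-good solution if $\rho\,T(X)\ge c(X)$ for each of its fast sets $X$.*

The definition does not involve $f$, and it can be checked by solving at most $|E|$ linear programs. For $\rho=1$ it has the form of Fujishige's (1980) condition that all level sets be tight.

**Theorem 1:** *Every $\rho$-good solution is $\rho$-optimal. All 1-good solutions have the same sailing times.*

*Proof.* Let $t$ be $\rho$-good, $t'\in\mathcal S$ and $\theta\ge0$. The set $X=\{e:\rho T_e<\theta D_e\}$ is empty or is a fast set of $t$. By (1),
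$$K_\theta(\rho T)=\theta D(X)-\rho T(X)\le\theta D(X)-c(X)\le\theta D(X)-T'(X)\le K_\theta(T').$$
Proposition 1 gives the first claim. Taking $f(v)=v^2$, a 1-good solution minimizes the strictly convex function $\sum_ew_eD_e^2/T_e$ over the convex set of feasible sailing times. This gives the second claim. $\square$

The main task is to show that $\rho$-good solutions exist for small $\rho$. We first show that any prescribed chain of sets can be served well on average. We then make the chain agree with the fast sets of the schedule that serves it.

Let $Q$ be the polytope of schedules satisfying the windows, the connections and $L_e\ge0$ for all $e$. For $Z\subseteq E$, let
$$Q_Z=\{t\in Q:\ T_e\ge D_e/v_{max}\text{ for all } e\in Z\}.$$
Then $\mathcal S=Q_E\subseteq Q_Z\subseteq Q$.

The first lemma is a form of the threshold property of optimization under order constraints (see Hochbaum and Queyranne 2003).

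**Lemma 1:** *Suppose all lags are zero and $t^*$ maximizes $\sum_ew_eu_eL_e$ over $Q$, for some vector $u$. Then $u(B_\tau(t))\le u(B_\tau(t^*))$ for every $t\in Q$ and every $\tau$.*

*Proof.* Let $\pi_i$ be the sum of $w_eu_e$ over the legs beginning at $i$, minus the sum over the legs ending at $i$. The objective is $-\sum_i\pi_it_i$. Put $I=\{i:t_i^*\le\tau\}$ and $J=\{i:t_i\le\tau\}$. Then
$$u(B_\tau(t^*))=\sum_{i\in I}\pi_i,\qquad u(B_\tau(t))=\sum_{i\in J}\pi_i .$$
Apart from the windows, every constraint of $Q$ has the form $t_i\le t_j$.

Starting from $t^*$, move all events of $J\setminus I$ earlier by the same small amount. For such an event $j$ we have $t_j^l\le t_j\le\tau<t_j^*$, so its window is respected. If a constraint $t_i\le t_j$ has $j$ moved and $i$ not moved, then $i\in J$ and hence $i\in I$. So $t_i^*\le\tau<t_j^*$, and the constraint has slack. The move stays in $Q$, and optimality gives $\sum_{J\setminus I}\pi_i\le0$.

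Now move instead all events of $I\setminus J$ later by the same small amount. For such an event $i$ we have $t_i^*\le\tau<t_i\le t_i^u$. If a constraint $t_i\le t_j$ has $i$ moved and $j$ not moved, then $j\notin J$ and hence $j\notin I$, so the constraint has slack. Optimality gives $\sum_{I\setminus J}\pi_i\ge0$. Subtracting the two inequalities proves the lemma. $\square$

For $y\in[0,1]^E$ and $s>0$, write $X_s=\{e:y_e>s\}$. The next lemma is the central estimate.

**Lemma 2:** *Suppose all lags are zero. Let $Z\subseteq E$, let $y\in[0,1]^E$ equal 1 on $Z$, and let $t^*$ maximize $\sum_ew_ey_eL_e$ over $Q_Z$. Then*
$$\int_0^1[c(X_s)+\delta(X_s)]\,ds\le\gamma\sum_ew_ey_eL^*_e\tag{2}$$
*holds with $\gamma=1+\ln W$. If all weights are 1, it holds with $\gamma=H_k$.*

*Proof.* By linear programming duality, there is a vector $z\ge0$ with two properties. First, $t^*$ maximizes $\sum_ew_eu_eL_e$ over $Q$, where $u=y+z$. Second, every leg of $Z^+=\{e:z_e>0\}$ lies in $Z$ and has $T^*_e=D_e/v_{max}$. Hence, for $e\in Z^+$, we have $y_e=1$, $u_e>1$, and $L_e\ge L_e^*$ for every feasible schedule.

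For $s\in(0,1)$, define a vector $h^s\ge0$ as follows. It is zero except when $s>1/W$ and $e\in Z^+$, in which case
$$h^s_e=\begin{cases}z_e/s&\text{in the proof for }\gamma=1+\ln W,\\ \lfloor u_e/s\rfloor-1&\text{in the proof for }\gamma=H_k.\end{cases}$$
Choose $t^s\in\mathcal S$ attaining $c(X_s)$, using the same schedule for equal sets $X_s$. The duration of a leg is the length of time for which it is in progress. Therefore
$$c(X_s)+\delta(X_s)\le L^s(X_s)+\sum_ew_eh^s_e(L_e^s-L_e^*)=\int N(\tau,s)\,d\tau,$$
where, with $B=B_\tau(t^s)$ and $B^*=B_\tau(t^*)$,
$$N(\tau,s)=|B\cap X_s|_w+h^s(B)-h^s(B^*).$$
Put $Y=y(B^*)$ and $U=u(B^*)$. Both depend only on $\tau$, and $\int Y\,d\tau=\sum_ew_ey_eL_e^*$. It suffices to prove, for each fixed $\tau$, that
$$\int_0^1N(\tau,s)\,ds\le\gamma Y.\tag{3}$$
By Lemma 1, $u(B)\le U$. Also $|B|_w\le W$, because $t^s$ is feasible.

**Case 1:** $U<1$. Neither $B$ nor $B^*$ meets $Z^+$. Hence $U=Y$ and
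$$N=|B\cap X_s|_w\le\min\{W,Y/s\}.$$
Since weights are at least 1, $N=0$ for $s>Y$. The integral in (3) is thus at most $Y(1+\ln W)$. For unit weights, $N$ is an integer at most $k$, and $N\ge j$ forces $s\le Y/j$. The integral is then at most $\sum_{j=1}^kY/j=H_kY$.

**Case 2:** $U\ge1$. Then $Y\ge1$, since either $B^*$ meets $Z^+$ or $Y=U$. For $s\le1/W$ we have $N\le W$, so this range contributes at most 1 to the integral. It remains to consider $s>1/W$.

**Case 2.1:** $\gamma=1+\ln W$. We have $|B\cap X_s|_w+h^s(B)\le u(B)/s$, so
$$N\le\frac{U-z(B^*)}{s}=\frac Ys.$$
The integral in (3) is at most $1+Y\ln W\le\gamma Y$.

**Case 2.2:** Unit weights and $\gamma=H_k$. Each leg $e\in B$ contributes at most $\lfloor u_e/s\rfloor$ to $|B\cap X_s|+h^s(B)$. With $q=|B^*\cap Z^+|$, this gives
$$N\le\lfloor U/s\rfloor-\sum_{e\in B^*\cap Z^+}\lfloor u_e/s\rfloor+q.\tag{4}$$
For $a>0$ define
$$\Psi(a)=\int_{1/k}^1\lfloor a/s\rfloor\,ds=\sum_{j\ge1}\Big(\min\{1,a/j\}-\frac1k\Big)_+ .$$
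Then $\Psi(1)=H_k-1$. The function $\Psi$ is continuous and piecewise linear, with slope $\sum_{a<j<ka}1/j$ away from its breakpoints. With $n=\lfloor a\rfloor+1$, this slope is at most
$$\sum_{i=1}^{k-1}\ \sum_{j=in}^{(i+1)n-1}\frac1j\le\sum_{i=1}^{k-1}\frac1i\le H_k .$$

If $q=0$, then $U=Y$. By (4), the integral in (3) is at most
$$1+\Psi(Y)\le H_k+H_k(Y-1)=H_kY.$$

If $q\ge1$, let $a=u(B^*\cap Z^+)$, so that $U-a=Y-q\ge0$. The floor of a sum of $q$ numbers exceeds the sum of their floors by at most $q-1$. So (4) gives
$$N\le\lfloor U/s\rfloor-\lfloor a/s\rfloor+2q-1.$$
Consequently
$$\int_0^1N\,ds\le1+H_k(Y-q)+(2q-1)\Big(1-\frac1k\Big)\le H_k(Y-q)+q\Big(2-\frac1k\Big).$$
Since $H_k\ge1+(k-1)/k=2-1/k$, the right side is at most $H_kY$. This proves (3) in all cases. $\square$

Nonzero lags link different moments of time, and Lemma 1 no longer applies. We replace it with an exchange between two schedules. The exchange uses the standard conformal decomposition of a difference of potentials (see Rockafellar 1984).

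**Lemma 3:** *Let the lags be arbitrary, let $t,t'\in\mathcal S$, and let $A\subseteq E$. There is $t''\in\mathcal S$ with $T''_e\ge T_e$ for all $e\in A$, and $T''_e\ge T'_e-T(A)$ for all $e\in E$.*

*Proof.* Put $d_i=t_i-t'_i$. Let $G$ be the union of the intervals $[d_i,d_j]$ over the legs $(i,j)\in A$ with $d_i<d_j$. Its measure is at most $\sum_{e\in A}(T_e-T_e')_+\le T(A)$. Define
$$\varphi(x)=\int_0^x\mathbf 1_G,\qquad t''_i=t_i'+\varphi(d_i).$$
The function $\varphi$ is nondecreasing and 1-Lipschitz, with $\varphi(0)=0$. So $t''_i$ lies between $t'_i$ and $t_i$, and every difference $t''_j-t''_i$ lies between $t'_j-t'_i$ and $t_j-t_i$. Thus $t''$ is feasible.

For each leg $e=(i,j)$ we have $T''_e-T'_e=\varphi(d_j)-\varphi(d_i)\ge-T(A)$. Now let $e\in A$. If $d_i<d_j$, then $T''_e=T_e$. Otherwise $T_e\le T''_e\le T'_e$. $\square$

**Lemma 4:** *For arbitrary lags, every $y\in[0,1]^E$ and every $R>1$,*
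$$\int_0^1c(X_s)\,ds\le\frac{(R+M)\ln R}{R-1}\ \max_{t\in\mathcal S}\sum_ew_ey_eT_e .$$

*Proof.* Fix $\xi\in[0,1)$. For $n\ge0$ put $s_n=R^{-n-\xi}$ and $A_n=X_{s_n}$, and put $A_{-1}=\emptyset$. These sets increase with $n$.

Start from any $t^{-1}\in\mathcal S$. Obtain $t^n$ from Lemma 3 with $t=t^{n-1}$, $A=A_{n-1}$, and $t'$ a schedule attaining $c(A_n)$. Then
$$T^n(A_n)\ge c(A_n)-M\,T^{n-1}(A_{n-1}),$$
and no later step reduces the sailing time of a leg in $A_n$. Stop at any index $\bar n$ and write $T=T^{\bar n}$. For $0\le n\le\bar n$ we get $c(A_n)\le T(A_n)+M\,T(A_{n-1})$. Hence
$$\sum_{n=0}^{\bar n}s_nc(A_n)\le\Big(1+\frac MR\Big)\sum_{n=0}^{\bar n}s_nT(A_n)\le\frac{R+M}{R-1}\sum_ew_ey_eT_e,$$
where we used $\sum_{n:\,s_n<y_e}s_n\le y_eR/(R-1)$.

Bound the last sum by its maximum over $\mathcal S$, and let $\bar n\to\infty$. The lemma now follows from the identity
$$\int_0^1c(X_s)\,ds=\ln R\int_0^1\sum_{n\ge0}s_nc(A_n)\,d\xi,$$
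obtained by substituting $s=R^{-x}$. $\square$

Lemma 2 enforces the speed limit only on legs with $y_e=1$. The next lemma shows that this is enough. It uses the theorem of Kakutani (1941): a correspondence from a nonempty compact convex subset of Euclidean space to itself, with nonempty convex values and closed graph, has a fixed point.

**Lemma 5:** *Let $b$ be a real function on the subsets of $E$. Suppose that for every $Z\subseteq E$ and every $y\in[0,1]^E$ equal to 1 on $Z$, some $t\in Q_Z$ satisfies*
$$\sum_ew_ey_eT_e\ge\int_0^1b(X_s)\,ds.$$
*Then some feasible schedule satisfies $T(X)\ge b(X)$ for each of its fast sets $X$.*

*Proof.* Consider a chain $Z\subseteq F_1\subset\dots\subset F_r$ and numbers $\mu_i\ge0$ with sum 1. The vector $y=\sum_i\mu_i\mathbf 1_{F_i}$ equals 1 on $Z$, and $X_s=F_i$ for $s$ in an interval of length $\mu_i$. By hypothesis, some $t\in Q_Z$ has
$$\sum_i\mu_i[T(F_i)-b(F_i)]\ge0.$$
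This expression is affine in each of $\mu$ and $t$, and both range over polytopes. By the minimax theorem, a single $t\in Q_Z$ satisfies $T(F_i)\ge b(F_i)$ for all $i$.

For $t\in Q$, let $Z(t)=\{e:T_e<D_e/v_{max}\}$. This set is contained in every fast set of $t$. Define
$$\Gamma(t)=\{t'\in Q_{Z(t)}:\ T'(X)\ge b(X)\text{ for every fast set } X\text{ of } t\}.$$
The set $\Gamma(t)$ is closed and convex, and it is nonempty by the previous paragraph.

Let $t^n\to t$ in $Q$. For large $n$ we have $Z(t)\subseteq Z(t^n)$. Every fast set of $t$ can be defined by a threshold $\theta>1/v_{max}$ that differs from all the ratios $T_e/D_e$, so it is also a fast set of $t^n$ for large $n$. Thus $\Gamma(t^n)\subseteq\Gamma(t)$ for large $n$, and $\Gamma$ has closed graph.

By Kakutani's theorem, there is $t\in\Gamma(t)$. Since $t\in Q_{Z(t)}$, the set $Z(t)$ is empty. So $t$ is feasible and has the required property. $\square$

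We can now prove the main result.

**Theorem 2:** *Every feasible instance has a $\rho$-good solution, and hence a $\rho$-optimal schedule, with $\rho$ as follows.*

*(a) If all lags are zero and all weights are 1, then $\rho=H_k+\beta(H_k-1)$.*

*(b) If all lags are zero, then $\rho=1+(1+\beta)\ln W$.*

*(c) For arbitrary lags, weights and port times, with $\ell=\ln(M+1)$,*
$$\rho=\Big(1+\frac1\ell\Big)\ln\big(1+(M+1)\ell\big).$$
*This is $\ln M+\ln\ln M+O(1)$ as $M\to\infty$.*

*Proof.* For (a) and (b), take $\gamma$ from Lemma 2 and put
$$b(X)=\frac{c(X)+\delta(X)}{\gamma}-\delta(X).$$
Since $\int_0^1\delta(X_s)\,ds=\sum_ew_ey_e\delta_e$, inequality (2) is the hypothesis of Lemma 5. We obtain a feasible schedule whose fast sets satisfy
$$c(X)\le\gamma T(X)+(\gamma-1)\delta(X).$$
Feasibility gives $\delta_e\le\beta D_e/v_{max}\le\beta T_e$. So the schedule is $\rho$-good with $\rho=\gamma+\beta(\gamma-1)$, which is the stated value.

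For (c), take $R=1+(M+1)\ell$ in Lemma 4. Then $(R+M)/(R-1)=1+1/\ell$, so the constant in that lemma is $\rho$. Since $\mathcal S\subseteq Q_Z$, Lemma 5 applies with $b=c/\rho$.

In each case Theorem 1 shows that the schedule is $\rho$-optimal. $\square$

**Corollary 1** (Zhang et al. 2015)**:** *For one vessel with a fixed starting time, unit weights, fixed port times and no connections, a feasible instance has exactly one 1-good solution. It is optimal for every fuel function.*

*Proof.* Here $k=1$, so Theorem 2(a) gives $\rho=1$ for every $\beta$. The sailing times determine the schedule, and Theorem 1 applies. $\square$

Zhang et al. show that the optimum for a strictly convex $f$ is their good solution. The two notions therefore agree on their problem. We make no claim of uniqueness for $\rho>1$.

## Example

We first illustrate how far a fleet can be from the submodular setting. Let two vessels sail $n\ge2$ stages together, sharing all events. Take unit weights, no port times and all windows $[0,1]$, and suppose the voyage takes less than $1/3$ at full speed. A set $X$ containing exactly one leg from each stage has $c(X)=1$. If two distinct such sets $X,X'$ share a leg, then
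$$c(X\cap X')+c(X\cup X')>\tfrac23+\tfrac43=c(X)+c(X').$$
So no submodular upper bound on $c$ is tight on both sets. It would take $2^{n-1}$ such bounds to state the constraints $T(X)\le1$ that involve one given leg. Nevertheless, Theorem 2(a) gives the factor $3/2$ for every two-vessel instance with zero lags, unit weights and no port times.

For the lower bounds we use the following instances. Fix $a_0=0$, numbers $1\le a_1<\dots<a_r$, and $\varepsilon\in(0,1/3]$. A *staged instance* has no port times and has $v_{max}=r$. Its legs are divided into $r$ stages, and the legs of stage $j$ each have distance $\varepsilon^j$ and together have weight $a_j$. We require two properties.

(i) For every feasible schedule there are $x_1,\dots,x_r$ with sum at most 1 such that $T_e\le x_j$ on stage $j$.

(ii) Whenever $x_j\ge\varepsilon^j/r$ for all $j$ and $\sum_jx_j\le1$, some feasible schedule has $T_e=x_j$ on each stage $j$.

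**Lemma 6:** *If a staged instance has a $\rho$-optimal schedule, then*
$$\rho\ge(1-\varepsilon)^2\sum_{j=1}^r\Big(1-\frac{a_{j-1}}{a_j}\Big).$$

*Proof.* Let $t$ be $\rho$-optimal, take $x$ from (i), and put $\sigma_j=\sum_{i\le j}a_ix_i$.

Fix $j$ and let $\theta=(1-\varepsilon)^2\varepsilon^{-j}$, so that $\theta\ge1$. Put $x'_i=\varepsilon/r$ for $i<j$ and $x_i'=\theta\varepsilon^i$ for $i\ge j$. These numbers have sum at most $\varepsilon+(1-\varepsilon)=1$, and (ii) gives a feasible schedule $t'$ with these sailing times. By (1) and Proposition 1,
$$\sum_{i\le j}a_i(\theta\varepsilon^i-\rho x_i)\le K_\theta(\rho T)\le K_\theta(T')\le\sum_{i<j}a_i\theta\varepsilon^i .$$
Hence $\rho\sigma_j\ge(1-\varepsilon)^2a_j$ for every $j$. Summation by parts gives
$$1\ge\sum_jx_j=\frac{\sigma_r}{a_r}+\sum_{j<r}\sigma_j\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)\ge\frac{(1-\varepsilon)^2}{\rho}\Big[1+\sum_{j<r}\Big(1-\frac{a_j}{a_{j+1}}\Big)\Big].$$
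The bracket is the sum in the statement. $\square$

**Theorem 3:** *The following hold for feasible instances with no port times.*

*(a) For every $k\ge2$ and $1\le\rho<H_k$, some instance with $k$ vessels, unit weights and zero lags has no $\rho$-optimal schedule.*

*(b) For every $W>1$ and $1\le\rho<1+\ln W$, some instance with one vessel, no connections and weights in $[1,W]$ has no $\rho$-optimal schedule.*

*(c) For every large $m$, some instance with one vessel, unit weights, nonnegative lags and at most $m$ legs has a $\rho$-optimal schedule only if $\rho\ge\ln m-\ln\ln m-O(1)$.*

*Proof.* In each part we construct a staged instance and apply Lemma 6 with $\varepsilon$ sufficiently small.

(a) Take events $0,1,\dots,k$, with $t_0=0$ and all other windows $[0,1]$. Vessel $j$ starts at event $j-1$ and sails through events $j,\dots,k$. The fleet is thus a convoy that gains one vessel at each stage. Stage $j$ consists of the $j$ legs from event $j-1$ to event $j$. Properties (i) and (ii) hold with $x_j=t_j-t_{j-1}$. Since $a_j=j$, the sum in Lemma 6 is $H_k$.

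(b) Let one vessel sail through events $0,1,\dots,r$, with the same windows. Give leg $j$ the weight $a_j=W^{(j-1)/(r-1)}$. The sum is $1+(r-1)(1-W^{-1/(r-1)})$, which tends to $1+\ln W$ as $r\to\infty$.

(c) Let the $a_j$ be integers. One vessel sails the $a_1$ legs of stage 1, then the $a_2$ legs of stage 2, and so on. Consecutive legs are joined by connections with zero lag. Add auxiliary events $0,\dots,r$. The $n$-th leg of stage $j$ must begin at least $n-1$ after event $j-1$, and must end at least $a_j-n$ before event $j$. Fix $t_0=0$, and let all other windows be $[0,\,1+\sum_j(a_j-1)]$.

Property (i) holds with $x_j=t_j-t_{j-1}-(a_j-1)$. For (ii), define the times $t_j$ by this formula, and let the $n$-th leg of stage $j$ begin at $t_{j-1}+n-1$ and last $x_j$. The legs do not overlap because $x_j\le1$.

Now let $g=\lceil\ln m\rceil$, $a_1=1$ and $a_{j+1}=\lceil(1+1/g)a_j\rceil$. Let $r$ be the last index with $a_r\le m/(g+1)$. Then
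$$\sum_{j\le r}a_j\le(g+1)a_r\le m,\qquad a_r>\frac{m}{2(g+1)},\qquad r=O(g^2).$$
For $x\ge1$, differentiation shows that $1-1/x\ge\ln x-(x-1)^2/2$. For $x=a_{j+1}/a_j$ we have $(x-1)^2/2\le g^{-2}+a_j^{-2}$, and these errors sum to $O(1)$ over $j<r$. The sum in Lemma 6 is therefore at least $\ln a_r-O(1)=\ln m-\ln\ln m-O(1)$. $\square$

In the convoy of part (a), a good solution can be written down directly: give stage $j$ the time $1/(jH_k)$. The speeds are feasible and decrease with $j$, so each nonempty fast set consists of the first $j$ stages for some $j$. Such a set receives total time $j/H_k$, and no feasible schedule gives it more than $j$. The schedule is thus $H_k$-good.

A particular instance may admit a smaller factor than Theorem 2 guarantees. Following the linear programming approach of Goel and Meyerson (2006), we show that its best factor can be computed. We use the equivalence of separation and optimization (Grötschel et al. 1988). It states that a linear function can be optimized in polynomial time over a rational polytope whose inequalities have polynomial encoding length and admit polynomial-time separation.

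**Theorem 4:** *For a feasible instance with rational data and arbitrary lags, the least $\rho$ for which a $\rho$-optimal schedule exists, and such a schedule, can be computed in polynomial time.*

*Proof.* For $x\in[0,D(E)]$, let
$$\Lambda(x)=\sup_{\theta\ge0}\Big[\theta x-\min_{t'\in\mathcal S}K_\theta(T')\Big].$$
This function is convex, and $0\le\Lambda(x)\le c(E)$ by (1). It is the value of the linear program
$$\max\ \theta x-\sum_ew_e\zeta_e\quad\text{subject to}\quad\theta\ge0,\ \ t'\in\mathcal S,\ \ \zeta_e\ge0,\ \ \zeta_e\ge\theta D_e-T'_e .$$
So each value $\Lambda(D(X))$ has polynomial encoding length and can be computed in polynomial time.

By Proposition 1 and (1), a feasible $t$ is $\rho$-optimal exactly when $\rho T(X)\ge\Lambda(D(X))$ for all $X\subseteq E$. Writing $\eta=1/\rho$, we therefore maximize $\eta$ subject to $t\in\mathcal S$, $0\le\eta\le1$ and
$$T(X)\ge\eta\,\Lambda(D(X))\quad\text{for all } X\subseteq E.\tag{5}$$
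The maximum is positive by Theorem 2(c).

To separate, first check the explicit constraints. Then sort the legs by increasing $T_e/D_e$, let $F_i$ consist of the first $i$ legs, and test (5) for $F_0,\dots,F_{|E|}$. Suppose all these tests succeed. Let $\Phi$ be the piecewise linear function through the points $(D(F_i),T(F_i))$. Then $\Phi\ge\eta\Lambda$ at these points, and hence everywhere by convexity of $\Lambda$. The greedy rule for the continuous knapsack problem gives $T(X)\ge\Phi(D(X))$ for every $X$. Thus all of (5) holds. $\square$

The computed schedule has every optimality guarantee of Theorem 2 that applies to the instance. We do not assert that it also satisfies the definition of a good solution.

## Conclusion

We have extended the good solution from one vessel to a fleet on fixed routes. A $\rho$-good solution is $\rho$-optimal for all convex fuel functions at once (Theorem 1). With a common fuel function, zero lags and no port times, the smallest factor valid for all fleets of $k$ vessels is exactly $H_k$, with the speed limit enforced exactly (Theorems 2 and 3). Under the same assumptions on lags and port times, fuel multipliers change this constant to $1+\ln W$. With arbitrary lags no bound in terms of the fleet size exists, and for unit weights the worst-case factor is asymptotic to the logarithm of the number of legs. For rational data, the best factor of an instance can be found in polynomial time (Theorem 4).

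Three questions remain open. We have not shown that the dependence on $\beta$ in Theorem 2 is best possible. For arbitrary lags, our bounds differ in the term of order $\ln\ln m$. Finally, Theorem 4 relies on the ellipsoid method, and a combinatorial procedure comparable to recursive smoothing would be more useful in practice.

## Appendix

*Proof of Proposition 1.* The condition is necessary because $(\theta v-1)_+$ is a fuel function.

For sufficiency, fix a fuel function $f$ and $t'\in\mathcal S$. Put $\psi(p)=p\,f(1/p)$ for $p\ge1/v_{max}$, so that
$$C_f(T)=\sum_ew_eD_e\,\psi(T_e/D_e).$$
The function $\psi$ is convex, being a section of the perspective of $f$. It is nonincreasing, because convexity and $f(0)=0$ make $f(v)/v$ nondecreasing.

Let $\theta_1<\dots<\theta_n$ be the distinct values among $\rho T_e/D_e$ and $T'_e/D_e$, $e\in E$. All are at least $1/v_{max}$. Interpolate $\psi$ linearly between these points, and extend it by a constant to the right of $\theta_n$. The result is convex on $[\theta_1,\infty)$. It therefore equals
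$$\psi(\theta_n)+\sum_{i=2}^n\alpha_i(\theta_i-p)_+,$$
where $\alpha_i\ge0$ is the jump in slope at $\theta_i$. It agrees with $\psi$ at every $\theta_i$, so
$$C_f(\rho T)-C_f(T')=\sum_{i=2}^n\alpha_i\,[K_{\theta_i}(\rho T)-K_{\theta_i}(T')]\le0.\qquad\square$$
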